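# Unavoidable Common Patterns between High-dimensional Datasets under Row Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two datasets have unpaired variables, the common and distinctive pattern analysis (CDPA) of Shu and Qu permutes the rows of one $p\times r$ coefficient matrix to maximize the sum of squared cosines of its principal angles with the other. We ask how much agreement this step produces for *every* pair of matrices, however unrelated. For matrices with equal leverage scores, any list of angles whose sines have product at least $r^{-1+\epsilon}$ can be asymptotically attained or bettered, whatever $p$ is. The exponent $-1$ is optimal. We then determine the guaranteed gain of the matching criterion over its chance level $r^2/p$, for $p$ a multiple of $r$. No gain is guaranteed at $p=2r$. The guaranteed gain has order $r^{1/3}$ for $3r\le p\le r^{4/3-\epsilon}$ and order $\log r+r\sqrt{(\log r)/p}$ for $p\ge r^{4/3+\epsilon}$. It is asymptotic to $2\log r$ for $p\gg r^2/\log r$.

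## 1. Introduction

Biomedical studies often measure several types of variables on the same subjects, and a basic aim is to separate what the resulting datasets share from what is specific to each. Methods such as JIVE [13] and D-CCA [19] do this through shared latent factors. The CDPA method of Shu and Qu [18] also extracts a common pattern from the two coefficient matrices of these factors, using the principal angles between their column spaces. When the variables have no natural pairing, as with methylation probes and genes, CDPA first permutes the rows of one matrix to bring the two spaces as close as possible.

The common pattern is then computed from angles that have been optimized over $p!$ permutations. This raises a question that appears not to have been studied: *can two coefficient matrices be so different that no row matching gives them a common pattern?* They can if one is concentrated on a few rows and the other is not. We show that they cannot once both are spread over their rows, and we determine how large the unavoidable pattern is.

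Our first result describes the principal angles that can always be reached. It implies that about $\log r/\log(1/\sin\phi)$ of them can be brought below any fixed $\phi$, uniformly in $p$. Our second result concerns the least possible gain $g(p,r)$ of the CDPA criterion over its chance level. For equal leverage scores and $p$ a multiple of $r$,

$$
g(p,r)\asymp
\begin{cases}
r^{1/3}, & 3r\le p\le r^{4/3-\epsilon},\\[2pt]
r\sqrt{(\log r)/p}, & r^{4/3+\epsilon}\le p\le r^2/\log r,\\[2pt]
\log r, & p\ge r^2/\log r.
\end{cases}
$$

Three lines of earlier work are related. The first studies the recovery of a planted permutation between correlated random matrices [9, 15, 20]. Our matrices are arbitrary, and nothing is planted.

The second shows that typical low-dimensional projections of a point cloud are nearly Gaussian [7, 14, 17]. The closest result is due to Reeves [17], who bounds the squared Wasserstein error of a $k$-dimensional projection by $C(r^{-1/4}+kr^{-2/(k+4)})$. Applied to both matrices, it gives a matched criterion of at least $c\log r$ for a small $c>0$, so that order should be credited to his theorem. It does not give the sharp constant, the attainable angles, or the two polynomial regimes.

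The third is discrepancy theory. Bollobás and Scott [4, 5] bound from below the product of the positive and negative deviations of the overlap of two relabeled weighted graphs. Row matching requires the positive deviation alone, which can be much the smaller one. Cube roots occur in one-sided problems about a single object, namely in Balla's bound for spherical codes [3] and in the positive discrepancy of a graph [11, 16]. Here two arbitrary objects must be aligned with each other.

Three difficulties arise. (i) The projected rows are dependent. We show that they nevertheless behave at least as well as $r$ independent points. (ii) Large inner products between rows can defeat a normal approximation. We turn them into clusters that can be matched directly. (iii) Many local improvements of a matching may cancel one another. We randomize them so that their interaction is nearly nonnegative.

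Section 2 reviews the row-matching criterion. Section 3 states the main results, and Section 4 gives the extremal examples. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Preliminaries

Let $B_1,B_2\in\mathbb R^{p\times r}$ be the two coefficient matrices, both of rank $r$, after any zero padding. In the notation of [18], $p=p_1\vee p_2$ and $r=r_{12}$. Let the columns of $Q_k$ be an orthonormal basis of $\operatorname{colsp}(B_k)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_\ell$ for the $\ell$-th largest singular value. Let $[n]=\{1,\dots,n\}$, and let $\Pi_p$ be the set of $p\times p$ permutation matrices. The positive constants $c,C$ may change between lines. They, and the constants in $\asymp$, depend only on the parameters $\epsilon$ and $\kappa$ below. Limits are taken as $r\to\infty$, uniformly in $p$. Throughout, $b=p/r$.

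### 2.1. Row matching in CDPA

The principal angles $\theta_1(P)\le\dots\le\theta_r(P)$ of $\operatorname{colsp}(B_1)$ and $\operatorname{colsp}(PB_2)$ satisfy $\cos\theta_\ell(P)=\sigma_\ell(Q_1^\top PQ_2)$. CDPA chooses a permutation attaining

$$
\mathcal M(B_1,B_2)=\max_{P\in\Pi_p}\sum_{\ell=1}^r\cos^2\theta_\ell(P).
$$

It then forms a common basis vector $c_{B\ell}$ by multiplying the average of the $\ell$-th pair of principal vectors by $1-\tan(\theta_\ell/2)$. Since $\|c_{B\ell}\|^2=1-\sin\theta_\ell$, we have

$$
\mathcal M/2\le\sum_{\ell=1}^r\|c_{B\ell}\|^2\le\mathcal M .
$$

Thus $\mathcal M$ measures the size of the common basis up to a factor of two.

### 2.2. Incoherent coefficient matrices

Let $u_i^\top$ and $v_i^\top$ be the rows of $\sqrt b\,Q_1$ and $\sqrt b\,Q_2$. If $P$ corresponds to the permutation $\pi$, then

$$
\sum_{i=1}^p u_iu_i^\top=\sum_{i=1}^p v_iv_i^\top=bI_r,\qquad Q_1^\top PQ_2=\frac1b\sum_{i=1}^p u_iv_{\pi(i)}^\top. \tag{1}
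$$

The numbers $\|u_i\|^2$ are the leverage scores of $B_1$, scaled to have mean one.

**Definition 1.** The pair $(B_1,B_2)$ is *$\kappa$-incoherent* if $\|u_i\|^2\le\kappa$ and $\|v_i\|^2\le\kappa$ for all $i$. It is *balanced* if this holds with $\kappa=1$, so that all $u_i$ and $v_i$ are unit vectors. Its *leverage affinity* is $\alpha=p^{-1}\sum_i s_it_i$, where $(s_i)$ and $(t_i)$ list the norms $\|u_i\|$ and $\|v_i\|$ in decreasing order.

Incoherence is the analogue of Assumption 1(IV) of [18]. The Cauchy–Schwarz and Chebyshev sum inequalities give $1/\kappa\le\alpha\le1$. Moreover, $\alpha=1$ whenever the two lists of leverage scores agree. Some such condition is needed: a coordinate subspace and a subspace with equal leverage scores have $\mathcal M=r^2/p$, which can be arbitrarily small.

## 3. Unavoidable Common Patterns

### 3.1. Attainable principal angles

**Theorem 1.** *(i) Let $\epsilon\in(0,1)$ and $\kappa\ge1$. There are $c_0>0$ and $r_0$ such that the following holds for all $p\ge r\ge r_0$. Suppose that $0<\phi_1\le\dots\le\phi_r\le\pi/2$ satisfy*

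$$
\prod_{\ell=1}^r\sin\phi_\ell\ge r^{-1+\epsilon}.
$$

*Then every $\kappa$-incoherent pair admits $P\in\Pi_p$ with*

$$
\cos\theta_\ell(P)\ge\alpha\cos\phi_\ell-r^{-c_0}\quad\text{for all }\ell\le r.
$$

*(ii) For every $r\ge2$ and every sufficiently large multiple $p$ of $r$, there is a balanced pair such that*

$$
\prod_{\ell=1}^r\big\{1-(1-r^{-1})\cos^2\theta_\ell(P)\big\}^{1/2}\ge r^{-1}\quad\text{for all }P\in\Pi_p.
$$

**Corollary 1.** *(i) Fix $\phi\in(0,\pi/2)$. The largest $k$ such that every balanced pair of rank $r$ admits $P$ with $\theta_k(P)\le\phi$ is*

$$
(1+o(1))\frac{\log r}{\log(1/\sin\phi)}.
$$

*(ii) For fixed $\kappa$, every $\kappa$-incoherent pair has $\mathcal M\ge(2\alpha^2-o(1))\log r$.*

**Remark 1.** Any balanced pair can therefore be matched so that about $\log_2r$ principal angles are at most $30^\circ$. It can also be matched so that any prescribed $o(\log r)$ leading angles tend to zero. At large rank, the existence of a matching with a few small angles is no evidence that two coefficient matrices are related.

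### 3.2. Guaranteed gain of row matching

For a balanced pair, let $G_{ij}=\langle u_i,u_j\rangle$ and $H_{ij}=\langle v_i,v_j\rangle$. By (1),

$$
\mathcal M-\frac{r^2}{p}=\frac1{b^2}\max_\pi W(\pi),\qquad W(\pi)=\sum_{i\ne j}G_{ij}H_{\pi(i)\pi(j)}. \tag{2}
$$

Both Gram matrices have spectrum in $\{0,b\}$. Hence the mean off-diagonal entry of each lies in $[-1/(p-1),(b-1)/(p-1)]$. It follows that a uniformly random permutation has expected criterion within one of $r^2/p$.

**Definition 2.** The *gain* of a balanced pair is $\gamma=\mathcal M-r^2/p$. The *guaranteed gain* $g(p,r)$ is the minimum of $\gamma$ over all balanced pairs of $p\times r$ matrices.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $r\ge r_0(\epsilon)$.*

*(i) If $p\ge(2+\epsilon)r$, then $g(p,r)\ge c\big\{\log r+(r^{1/3}\wedge r/\sqrt p)\big\}$.*

*(ii) If $p\ge r^{4/3+\epsilon}$, then $g(p,r)\ge c\big\{\log r+r\sqrt{(\log r)/p}\big\}$.*

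**Theorem 3.** *Let $b=p/r$ be an integer.*

*(i) We have $g(p,r)\le2\log(er)+2r\sqrt{\log(er)/p}$.*

*(ii) We have $g(p,r)\le C\{r^{1/3}+b\sqrt{\log(2b)}\}$. If $r\ge8$ is a power of $8$ and $b\le r^{1/3}$, then $g(p,r)\le2r^{1/3}$.*

*(iii) We have $g(2r,r)\le0$.*

These two theorems give the three regimes displayed in Section 1. Corollary 1(ii) and Theorem 3(i) also give the sharp constant:

$$
g(p,r)=(2+o(1))\log r\qquad\text{if }r\mid p\text{ and }p\log r/r^2\to\infty.
$$

**Remark 2.** Theorem 3(iii) shows that the constant $2$ in Theorem 2(i) is optimal. Theorem 3(ii) shows that the exponent $4/3$ in Theorem 2(ii) is optimal.

## 4. Extremal Examples

In all examples $b$ is an integer, and the rows $u_i$ consist of $b$ copies of each standard basis vector of $\mathbb R^r$. Each variable of the first dataset thus loads on exactly one factor. A row matching amounts to dividing the $v_j$ into $r$ groups of size $b$. We build the $v_j$ from the following systems of $b$ orthonormal bases.

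*Setup 1 (random bases).* Take $b$ independent Haar-distributed orthonormal bases of $\mathbb R^d$.

*Setup 2 (quadric bases).* Let $q\ge b\vee2$ be a power of two, and let $d=q^3$. Let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$. For $a,w\in\mathbb F_{q^2}$, put $N(w)=w^{q+1}$ and $[a,w]=aw^q+a^qw$. For $z\in\mathbb F_q$, put $z^*=1/z$ if $z\neq0$, and $0^*=1$. Index the coordinates of $\mathbb R^d$ by $(w,z)\in\mathbb F_{q^2}\times\mathbb F_q$, and define

$$
v_{\lambda,a,t}(w,z)=q^{-3/2}\,\chi\big(\lambda z^*N(w)+[a,w]+tz\big).
$$

Here $(a,t)$ ranges over $\mathbb F_{q^2}\times\mathbb F_q$, and $\lambda$ ranges over any $b$ elements of $\mathbb F_q$.

Random bases are extremal up to constants for $p\ge r^{4/3+\epsilon}$. For $p\le r^{4/3-\epsilon}$ we use the quadric bases, whose positive off-diagonal inner products are at most $2d^{-2/3}$. Setup 2 adapts the elliptic quadric $zz'=N(w)$, whose one-sided character sums underlie classical two-weight codes [6]. Related extremal examples appear in [3, 16].

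## 5. Discussion

Row matching produces a common pattern for any two incoherent coefficient matrices of large rank. For balanced pairs with $r\mid p$, the smallest possible value of the criterion has order $r^2/p+\log r$. The second term survives however many variables are measured. Matched angles should therefore be compared with a reference that has undergone the same optimization.

The results have three limitations. First, the upper bounds are proved only when $r$ divides $p$. Second, in the window $p=r^{4/3+o(1)}$ our bounds can differ by a factor of order $\sqrt{\log r}$. Third, the lower bounds are asymptotic in $r$ and their constants have not been optimized. They give no numerical information about the rank-two applications in [18].

## Appendix A1. Theoretical Proofs

### A1.1. Proofs of Theorem 1 and Corollary 1

We use three lemmas. The first is a standard Hermite expansion argument; see, for example, [2].

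**Lemma A1.** *Let $u_1,\dots,u_n\in\mathbb R^r$ be unit vectors with $n^{-1}\sum_iu_iu_i^\top\preceq I/d$. Let $\Gamma\in\mathbb R^{k\times r}$ and $Z\in\mathbb R^k$ have independent standard normal entries. For every square-integrable vector-valued $f$,*

$$
E\Big\|\frac1n\sum_if(\Gamma u_i)-Ef(Z)\Big\|^2\le\frac{E\|f(Z)\|^2}{d}.
$$

*Proof.* Let $f_m$ be the Hermite component of $f$ of degree $m$. The left side equals

$$
\sum_{m\ge1}E\|f_m(Z)\|^2\cdot n^{-2}\sum_{i,j}\langle u_i,u_j\rangle^m.
$$

The last factor is at most $1/d$. For $m=1$, this holds because the Gram matrix has spectral norm at most $n/d$. For $m\ge2$, it follows from $\sum_j\langle u_i,u_j\rangle^2\le n/d$. ∎

The second lemma uses the cycle-cutting idea of Arora, Frieze and Kaplan [1].

**Lemma A2.** *Let $w_{ij}$, $i,j\in[n]$, be vectors of norm at most one, and let $D$ be doubly stochastic. Some permutation $\pi$ satisfies*

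$$
\Big\|\frac1n\sum_iw_{i\pi(i)}-\frac1n\sum_{i,j}D_{ij}w_{ij}\Big\|\le Cn^{-1/4}.
$$

*Proof.* For any map $\pi:[n]\to[n]$, write $w(\pi)=n^{-1}\sum_iw_{i\pi(i)}$. Given permutations $\pi_0,\pi_1$, list $[n]$ cycle by cycle along $\pi_0^{-1}\pi_1$. Cut the list into intervals of length $L=\lceil n^{1/3}\rceil$, the last possibly shorter. On each interval use $\pi_0$ or $\pi_1$ according to a fair coin. The resulting map $\psi$ satisfies

$$
E\big\|w(\psi)-\{w(\pi_0)+w(\pi_1)\}/2\big\|^2\le L/n.
$$

A repeated value of $\psi$ requires $i$ and $\pi_0^{-1}\pi_1(i)$ to lie in different intervals. This happens for at most $2n/L$ indices $i$, and changing $\psi$ at that many indices makes it a permutation. Thus every such midpoint is within $Cn^{-1/3}$ of $w(\pi)$ for some permutation $\pi$.

Let $s=\lceil\log_2n\rceil$. By Birkhoff's theorem and independent sampling, $n^{-1}\sum D_{ij}w_{ij}$ is within $2^{-s/2}$ of an average of $2^s$ vectors $w(\pi)$. Merging them in pairs over $s$ rounds costs at most $Csn^{-1/3}$. ∎

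The third lemma truncates an information density, as in channel resolvability [10].

**Lemma A3.** *Let $(u_i)_{i\le n}$ and $(v_i)_{i\le n}$ both satisfy the assumption of Lemma A1 with $d\ge1$. Let $R=\operatorname{diag}(\rho_1,\dots,\rho_k)$, where $0\le\rho_\ell<1$ and*

$$
\mathcal I:=-\frac12\sum_\ell\log(1-\rho_\ell^2)\le(1-\epsilon)\log d.
$$

*Put $\xi_i=\Gamma_1u_i$ and $\zeta_j=\Gamma_2v_j$, with $\Gamma_1,\Gamma_2$ independent copies of $\Gamma$. Then*

$$
E\min_\pi\Big\|\frac1n\sum_i\xi_i\zeta_{\pi(i)}^\top-R\Big\|\le Ck\,d^{-\epsilon^2/48}.
$$

*Proof.* Let $(Z,Z')$ be jointly normal with standard marginals and cross-covariance $R$. Let $K$ be its density relative to the product of its marginals. Diagonalizing gives

$$
\log K(Z,Z')=\mathcal I+\sum_\ell\rho_\ell(X_\ell^2-Y_\ell^2)/2
$$

with independent standard normal $X_\ell,Y_\ell$. For $0\le s\le1$, convexity yields

$$
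Ee^{s(\log K-\mathcal I)}=\prod_\ell(1-s^2\rho_\ell^2)^{-1/2}\le e^{s^2\mathcal I}.
$$

Taking $s=\epsilon/4$ gives $\Pr\{K(Z,Z')>d^{1-\epsilon/2}\}\le\delta:=d^{-\epsilon^2/16}$.

Let $K_0=K\,1\{K\le d^{1-\epsilon/2}\}$ and $D^0_{ij}=K_0(\xi_i,\zeta_j)/n$. Given $\Gamma_1$, each row sum of $D^0$ has mean at most one, and by Lemma A1 its variance is at most $d^{-\epsilon/2}\le\delta^2$. Its unconditional mean is at least $1-\delta$. Its expected distance from one is therefore at most $2\delta$. The same holds for the column sums.

Scale down the rows, and then the columns, whose sums exceed one. Then add mass to obtain a doubly stochastic matrix $D$. This gives $E\,n^{-1}\sum_{i,j}|D_{ij}-D^0_{ij}|\le C\delta$.

For $T>0$, write $\bar z=z\,1\{\|z\|\le T\}$, so that $E\|Z-\bar Z\|^2\le3k^2/T^2$. Apply Lemma A1 to $K_0(z,z')\bar z\bar z'^\top$, first in $\Gamma_2$ and then in $\Gamma_1$. The matrix $n^{-1}\sum D^0_{ij}\bar\xi_i\bar\zeta_j^\top$ has mean squared deviation at most $2T^4\delta^2$ from its mean. That mean is $E[\bar Z\bar Z'^\top1\{K\le d^{1-\epsilon/2}\}]$, which is within $T^2\delta+Ck^{3/2}/T$ of $R$.

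The assumption on the $u_i$ forces $n\ge d$. Hence replacing $D^0$ by $D$, and then by a permutation through Lemma A2, costs at most $CT^2\delta$ in expectation. By Cauchy–Schwarz, removing the bars costs at most $Ck^{3/2}/T$ in expectation, uniformly over permutations. Choose $T=\sqrt k\,\delta^{-1/3}$. ∎

*Proof of Theorem 1(i).* Put $c_0=\epsilon^2/1536$. Let $k$ be the number of $\ell$ with $\cos\phi_\ell>r^{-c_0}$. The assertion is trivial for $\ell>k$, so assume $k\ge1$ and let $R=\operatorname{diag}(\cos\phi_1,\dots,\cos\phi_k)$. Then $\mathcal I\le(1-\epsilon)\log r$ and $k\le2r^{2c_0}\log r$.

Order the rows so that $s_i=\|u_i\|$ and $t_i=\|v_i\|$ decrease. Write $u_i=s_i\hat u_i$ and $v_i=t_i\hat v_i$ with unit vectors $\hat u_i,\hat v_i$. Split $[p]$ into $m=\lfloor r^{\epsilon/8}\rfloor$ intervals with sizes between $p/(2m)$ and $2p/m$. Let $\underline s_i$ and $\underline t_i$ be the minima over the interval containing $i$. By monotonicity,

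$$
\frac1p\sum_i(s_i-\underline s_i)^2\le\frac{2\kappa}m,\qquad\frac1p\sum_i(t_i-\underline t_i)^2\le\frac{2\kappa}m. \tag{A1}
$$

Consider an interval on which both minima are at least $1/m$. By (1), its unit vectors have second-moment matrices at most $(2m^3/r)I$. For large $r$, Lemma A3 applies there with $d=r^{1-\epsilon/2}$ and with $\epsilon/2$ in place of $\epsilon$. On every other interval we have $\underline s_i\underline t_i\le\sqrt\kappa/m$. There we use the identity matching, whose expected error in the sense of Lemma A3 is at most $2k$.

Combine these matchings into one permutation, weighting the errors by $\underline s_i\underline t_i$. By (A1) and Cauchy–Schwarz, restoring the true norms and replacing $p^{-1}\sum\underline s_i\underline t_i$ by $\alpha$ cost at most $Ckm^{-1/2}$ in expectation. Using (1), we obtain a random $P$ with

$$
E\big\|r^{-1}\Gamma_1Q_1^\top PQ_2\Gamma_2^\top-\alpha R\big\|\le Ck\big(d^{-\epsilon^2/192}+m^{-1/2}\big)\le Cr^{-2c_0}\log r.
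$$

With probability at least $0.9$, both $\|\Gamma_1\|_2$ and $\|\Gamma_2\|_2$ are at most $\sqrt r+\sqrt k+3$. By Markov's and Weyl's inequalities, some realization therefore satisfies

$$
\big(1+C\sqrt{k/r}\big)\cos\theta_\ell(P)\ge\alpha\cos\phi_\ell-Cr^{-2c_0}\log r\quad\text{for all }\ell\le k.
$$

This proves (i) for large $r$. ∎

*Proof of Theorem 1(ii).* Take the $u_i$ of Section 4. Take the $v_j$ from the first $b$ terms of a sequence of orthonormal bases whose empirical distribution converges weakly to the uniform distribution on the sphere. Almost every sequence of independent Haar bases has this property.

Given $\pi$ and a uniform $i\in[p]$, let $J$ be the index with $u_i=e_J$, and let $V=v_{\pi(i)}$. The rows of $M=Q_1^\top PQ_2$ are the vectors $E(V\mid J=j)$.

Suppose that the assertion fails for infinitely many $b$. Passing to a weak limit gives $(J,V)$ with $J$ uniform on $[r]$, $V$ uniform on the sphere, $\|M\|_2\le1$, and

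$$
\det\{I-(1-r^{-1})M^\top M\}\le r^{-2}. \tag{A2}
$$

In particular, $M\ne0$. Let $\varrho\ge0$ be independent of $(J,V)$ with $\varrho^2\sim\chi^2_r$, so that $Z=\varrho V$ is standard normal. The covariance of $Z-E(Z\mid J)$ is $I-r^{-1}(E\varrho)^2M^\top M$. The Gaussian maximum-entropy bound gives

$$
\log r\ge I(Z;J)\ge-\tfrac12\log\det\{I-r^{-1}(E\varrho)^2M^\top M\},
$$

where $I(Z;J)$ is the mutual information. Since $(E\varrho)^2\ge r^2/(r+1)>r-1$, this contradicts (A2). ∎

*Proof of Corollary 1.* Fix $\phi'\in(0,\pi/2)$. In Theorem 1(i), take $\lfloor(1-\epsilon)\log r/\log(1/\sin\phi')\rfloor$ angles equal to $\phi'$ and the rest equal to $\pi/2$. Let $r\to\infty$ and then $\epsilon\downarrow0$.

Letting $\phi'\uparrow\phi$ gives the lower bound in (i). Letting $\phi'\uparrow\pi/2$ gives (ii), because $\cos^2\phi'/\log(1/\sin\phi')\to2$. For the pair in Theorem 1(ii), $\theta_k(P)\le\phi$ implies $(\sin^2\phi+1/r)^k\ge r^{-2}$. This gives the upper bound in (i). ∎

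### A1.2. Proof of Theorem 2

Fix a balanced pair with gain $\gamma$, and let $r$ be large. We repeatedly use

$$
G^2=bG,\qquad 0\preceq G\preceq bI,\qquad\sum_jG_{ij}^2=b,
$$

and the same facts for $H$. For $2+\epsilon/2\le\beta\le b$, let $a_1\in(0,1]$ be the largest number satisfying the first inequality in

$$
\sum_{i,j}G_{ij}^2\,1\{|G_{ij}|\ge a_1\}\ge p\beta>\sum_{i,j}G_{ij}^2\,1\{|G_{ij}|>a_1\}. \tag{A3}
$$

The second inequality follows from maximality. Define $a_2$ from $H$ in the same way.

The next lemma is effective when $a_1a_2$ is large. It starts from an observation also used in [3]: vectors that are sufficiently negatively correlated with one vector must be positively correlated among themselves.

**Lemma A4.** *We have $\gamma\ge c(\beta/b)^2r(a_1a_2)^2-8$.*

*Proof.* Put $\lambda_0=(\beta+2)/4\ge1+\epsilon/8$ and $m=2\vee\lceil\lambda_0/2\rceil$. Then $\beta/8\le m\le\beta$ and $(m-1)(m-2)\le\lambda_0(\lambda_0-1)/4$. For $S\subset[p]$, write $e(S)=\sum_{j\ne j'\in S}G_{jj'}$.

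Let $T\subset[p]$ with $|T|\le r(\beta-2)/2$. The columns outside $T$ contribute at least $p\beta-b|T|\ge2p\lambda_0$ to the first sum in (A3). Hence there are a row $i$ and a sign for which

$$
w_j=\pm G_{ij}\,1\{j\notin T,\ \pm G_{ij}\ge a_1\}\in[0,1]
$$

satisfies $\lambda:=\sum_jw_j^2\ge\lambda_0$. We have $\sum_jw_j\le\lambda/a_1$ and

$$
\Big\|\sum_jw_ju_j\Big\|\ge\Big|\Big\langle u_i,\sum_jw_ju_j\Big\rangle\Big|=\lambda.
$$

Include each $j$ in a random set $S$ independently with probability $w_j$. Then $Ee(S)\ge\lambda(\lambda-1)$.

Let $\mu$ be the positive part of the maximum of $e(S')/\{m(m-1)\}$ over $m$-subsets $S'$ of $[p]\setminus T$. If $|S|\ge m$, averaging over its $m$-subsets gives $e(S)\le\mu|S|(|S|-1)$. Otherwise $e(S)\le(m-1)(m-2)$. Consequently,

$$
\lambda(\lambda-1)\le\mu\lambda^2/a_1^2+\lambda(\lambda-1)/4,
$$

so $\mu\ge ca_1^2$.

Repeating this argument yields $L=\lfloor r(\beta-2)/(2m)\rfloor\ge cr$ disjoint clusters of size $m$. Each has mean off-diagonal entry at least $ca_1^2$, and together they cover at most $p/2$ indices. Construct $L$ such clusters for $H$ as well.

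Choose $\pi$ uniformly among the permutations that map clusters onto clusters. Divide the ordered pairs $i\neq j$ into five classes: the same cluster, different clusters, only $i$ clustered, only $j$ clustered, and neither clustered. Each pair is mapped to a uniform pair of the corresponding class. A class $\mathcal C$ thus contributes $G(\mathcal C)H(\mathcal C)/|\mathcal C|$ to $EW(\pi)$, where $G(\mathcal C)$ and $H(\mathcal C)$ are the sums of the entries in that class.

The first class contributes at least $cLm(m-1)(a_1a_2)^2\ge cr\beta^2(a_1a_2)^2$. For each other class, $0\preceq G\preceq bI$ gives $|G(\mathcal C)|\le b\sqrt{2|\mathcal C|}$, and likewise for $H$. Each of these four classes therefore contributes at least $-2b^2$. Now apply (2). ∎

When $a_1a_2$ is small, we match about half of the rows at random and optimize the rest in small groups. Relabel the $u_i$ and the $v_i$ by independent uniform permutations. For $2\le h\le p/8$, put $L=\lfloor p/(2h)\rfloor$ and

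$$
M_0=\sum_{k>Lh}u_kv_k^\top,\qquad A=(u_i^\top M_0v_j)_{i,j\le h},\qquad\Phi(A)=\max_\tau\sum_{i\le h}A_{i\tau(i)}-\frac1h\sum_{i,j\le h}A_{ij},
$$

where $\tau$ ranges over the permutations of $[h]$.

**Lemma A5.** *We have $\gamma\ge2Lb^{-2}E\Phi(A)-Ch^2/b$.*

*Proof.* Split $[Lh]$ into consecutive groups $I_1,\dots,I_L$ of size $h$. Let $F_{st}=\sum_{i\in I_s}u_iv_{\tau(i)}^\top$, where the bijection $\tau:I_s\to I_t$ maximizes $\langle M_0,F_{st}\rangle$. For an independent uniform permutation $\nu$ of $[L]$, put $M_1=\sum_sF_{s\nu(s)}$. The matrix $M_0+M_1$ comes from a row matching, so

$$
p+b^2\gamma\ge E\|M_0+M_1\|^2.
$$

By Section 3.2, $EG_{12}\cdot EH_{12}\ge-b/(p-1)^2$. Hence

$$
E\|M_0\|^2\ge p-Lh-Cb,\qquad E\langle M_0,M_1\rangle\ge LE\Phi(A)-Cb.
$$

Next, $EG_{12}^2=EH_{12}^2\le1/r$. The inequality $xy\ge-(x^2+y^2)/2$ gives $E\|F_{st}\|^2\ge h-h^2/r$.

Finally, inclusion–exclusion gives

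$$
\sum_{s\ne s',\,t\ne t'}\langle F_{st},F_{s't'}\rangle\ge-\sum_s\Big\|\sum_tF_{st}\Big\|^2-\sum_t\Big\|\sum_sF_{st}\Big\|^2.
$$

In $\sum_tF_{st}$, each $u_i$ multiplies a sum of $L$ vectors $v_j$ with distinct indices. Such a sum has norm at most $\sqrt{bL}$. The same reasoning applies to $\sum_sF_{st}$, so the right side is at least $-2L^2h^2b$. Dividing by $L(L-1)$ shows that the cross terms of $\|M_1\|^2$ have mean at least $-4h^2b$. Thus $E\|M_1\|^2\ge Lh-Ch^2b$. Adding the three estimates proves the lemma. ∎

To estimate $E\Phi(A)$ we use random transpositions, as in [4, 5]. Form $n=\lfloor(p-Lh)/2\rfloor\asymp p$ disjoint pairs $(k_l,k_l')$ of indices exceeding $Lh$, and put

$$
\xi_l=(G_{ik_l}-G_{ik_l'})_{i\le h},\qquad\zeta_l=(H_{ik_l}-H_{ik_l'})_{i\le h}.
$$

Swapping $v_{k_l}$ and $v_{k_l'}$ at random does not change the law of the labeling. Therefore

$$
A\overset{d}{=}A_0+\frac12\sum_{l\le n}\omega_l\xi_l\zeta_l^\top, \tag{A4}
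$$

where $A_0$ is a function of the labeling and the $\omega_l$ are independent signs, independent of the labeling. Write $\sigma=\sqrt p/r$, so that $p/b^2=\sigma^{-2}$.

*Proof of part (ii).* If $p\ge r^2/\log r$, Corollary 1(ii) gives $\gamma\ge(1-o(1))\log r$, which suffices. Assume then that $r^{4/3+\epsilon}\le p\le r^2/\log r$, so that $\epsilon<2/3$. It is enough to prove $\gamma\ge c\sqrt{\log r}/\sigma$.

Take $\eta=r^{-\epsilon/4}$ and $\beta=\eta b$. If $a_1a_2\ge\eta\sigma$, Lemma A4 gives

$$
\gamma\ge c\eta^4b-8\ge cr^{\epsilon/2}/\sigma-8,
$$

and we are done. Suppose that $a_1a_2<\eta\sigma$, and take $h=\lfloor\eta^{-1/12}\rfloor$. We approximate the sum in (A4) by a Gaussian matrix in three steps.

*Truncation.* Define $\tilde\xi_l$ as $\xi_l$, with $G_{ij}$ replaced by $G_{ij}1\{|G_{ij}|\le a_1\}$. Define $\tilde\zeta_l$ similarly. The entries of $\xi_l$ and $\tilde\xi_l$ have second moments at most $4/r$. By (A3), those of $\xi_l-\tilde\xi_l$ have second moments at most $C\eta/r$. Regard $z_l=\tilde\xi_l\tilde\zeta_l^\top$ as a vector in $\mathbb R^{h^2}$. Since the two labelings are independent,

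$$
\|z_l\|\le4h\eta\sigma,\qquad\sum_lE\|z_l\|^2\le Ch^2\sigma^2,\qquad E\Big\|\sum_l\omega_l(\xi_l\zeta_l^\top-z_l)\Big\|\le Ch\sqrt\eta\,\sigma. \tag{A5}
$$

*Covariance.* Let $\Sigma=\sum_lz_lz_l^\top$ and $s^2=4n/r^2\asymp\sigma^2$. Let $\mathcal F$ record which rows of the two matrices received the labels $1,\dots,h$. For $i,j\le h$,

$$
E(\xi_{li}\xi_{lj}\mid\mathcal F)=\frac2{p-h-1}\Big\{bG_{ij}-\sum_{k\le h}G_{ik}G_{jk}-\frac1{p-h}\sum_{k>h}G_{ik}\sum_{k>h}G_{jk}\Big\}.
$$

The second term in braces has absolute value at most $h$. The third has mean absolute value at most $C(b^2+h^2)/p\le C$, because the row sums of $G$ have mean square at most $b^2$. Also $E|G_{ij}|\le r^{-1/2}$ for $i\ne j$.

The conditional moment is therefore within $Cr^{-1}(r^{-1/2}+h/b)\le C\sqrt\eta/r$ of $(2/r)1\{i=j\}$ in $L^1$. Truncation changes it by at most $C\sqrt\eta/r$ in $L^1$. The same holds for $\zeta_l$. Since

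$$
E(\Sigma\mid\mathcal F)=n\,E(\tilde\xi_1\tilde\xi_1^\top\mid\mathcal F)\otimes E(\tilde\zeta_1\tilde\zeta_1^\top\mid\mathcal F),
$$

we obtain $E\|E(\Sigma\mid\mathcal F)-s^2I\|\le Ch^3\sqrt\eta\,\sigma^2$.

For a uniform permutation $\pi$ of $m$ items and an independent uniform transposition $\tau$, the spectral gap in [8] gives

$$
\operatorname{var}f(\pi)\le\frac m4E\{f(\pi)-f(\pi\tau)\}^2.
$$

Apply this entrywise to each of the two labelings, given $\mathcal F$. A transposition changes at most two summands of $\Sigma$. By (A5),

$$
E\|\Sigma-E(\Sigma\mid\mathcal F)\|^2\le CpE\|z_1\|^4\le Ch^4\eta^2\sigma^4.
$$

Consequently,

$$
E\|\Sigma^{1/2}-sI\|\le s^{-1}E\|\Sigma-s^2I\|\le Ch^3\sqrt\eta\,\sigma. \tag{A6}
$$

*Gaussian replacement.* Let $f$ be $1$-Lipschitz on $\mathbb R^{h^2}$. Convolution with $N(0,t^2I)$ changes $f$ by at most $th$ and bounds its third directional derivatives by $C/t^2$. By Lindeberg's argument, replacing the $\omega_l$ by standard normal variables changes the conditional mean of $f(\sum_l\omega_lz_l)$ by at most

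$$
2th+Ct^{-2}\sum_l\|z_l\|^3.
$$

Take $t=\eta^{1/3}\sigma$. The function $\Phi$ is $\sqrt h$-Lipschitz, so (A4)–(A6) give

$$
E\Phi(A)\ge E\Phi(A_0+sZ/2)-Ch^{7/2}\eta^{1/3}\sigma.
$$

Here $Z$ is an independent $h\times h$ standard normal matrix. By the choice of $h$, the error term is at most $C\sigma$.

The permutation maximizing $\sum_iZ_{i\tau(i)}$ is uniform and independent of $A_0$. Using it in the definition of $\Phi$ gives

$$
E\Phi(A_0+sZ/2)\ge\frac s2E\max_\tau\sum_iZ_{i\tau(i)}\ge c\sigma h\sqrt{\log h}.
$$

The last bound follows by choosing the largest available entry in each row in turn. Since $h^2\le b$ and $\log h\asymp\log r$, Lemma A5 yields $\gamma\ge c\sqrt{\log r}/\sigma-C$. The constant is absorbed because $\sqrt{\log r}/\sigma\ge\log r$. ∎

*Proof of part (i).* By part (ii) with $\epsilon=1/6$, we may assume that $p\le r^{3/2}$. Take $\beta=(b+2)/2$ and $h=2$. Let $\Delta_l=\xi_{l1}-\xi_{l2}$ and $\Delta_l'=\zeta_{l1}-\zeta_{l2}$. Now $\Phi(A)=|A_{11}+A_{22}-A_{12}-A_{21}|/2$. By (A4), symmetry and Khintchine's inequality,

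$$
E\Phi(A)\ge\frac14E\Big|\sum_l\omega_l\Delta_l\Delta_l'\Big|\ge cE\Big(\sum_l\Delta_l^2\Delta_l'^2\Big)^{1/2}. \tag{A7}
$$

We claim that, for a sufficiently large constant $K$, the variables $X_l=\Delta_l^2\,1\{|\Delta_l|\le Ka_1\}$ satisfy $EX_l\ge c/r$. Each $\Delta_l$ has the law of $\Delta=G_{13}-G_{14}-G_{23}+G_{24}$, and $E\Delta^2\le16/r$. Put $T=G_{13}1\{|G_{13}|\le a_1\}$. By (A3),

$$
c/r\le(b-\beta)/(p-1)\le ET^2\le1/r.
$$

Condition on the rows labeled $1$ and $3$. The conditional means of $G_{14}$, $G_{23}$ and $G_{24}$ have $L^2$ norms at most $Cb/p=C/r$, because $\|G\|_2\le b$. Hence

$$
E(T\Delta)\ge ET^2-Cr^{-3/2}\ge ET^2/2.
$$

For large $K$ we also have $E[|T\Delta|\,1\{|\Delta|>Ka_1\}]\le E\Delta^2/K\le ET^2/4$. Cauchy–Schwarz now gives $EX_l\ge ET^2/16$, which proves the claim.

Define $X_l'$ similarly from $\Delta_l'$ and $a_2$, and put $Y=\sum_lX_lX_l'$. Then $EY\asymp n/r^2\asymp\sigma^2$. By (1),

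$$
\sum_lX_l\le2\sum_k\langle u_1-u_2,u_k\rangle^2\le8b.
$$

Exchangeability gives $EX_1X_2\le64b^2/\{n(n-1)\}$, and the same bound holds for $EX_1'X_2'$. Therefore $EY^2\le C(a_1a_2)^2\sigma^2+C\sigma^4$. By Hölder's inequality,

$$
E\sqrt Y\ge\frac{(EY)^{3/2}}{(EY^2)^{1/2}}\ge c\Big(\sigma\wedge\frac{\sigma^2}{a_1a_2}\Big).
$$

Combining this with (A7) and Lemma A5, and applying Lemma A4 with $\beta\ge b/2$, we obtain

$$
\gamma\ge c\Big(\frac r{\sqrt p}\wedge\frac1{a_1a_2}\Big)-C\qquad\text{and}\qquad\gamma\ge cr(a_1a_2)^2-8.
$$

Use the first bound if $a_1a_2\le r^{-1/3}$ and the second otherwise. This gives $\gamma\ge c(r^{1/3}\wedge r/\sqrt p)-C$. The minimum is at least $r^{1/4}$, so it absorbs both $C$ and $\log r$. ∎

### A1.3. Proof of Theorem 3

Let $\mathcal V$ be an indexed system of $b$ orthonormal bases of a $d$-dimensional space. Define

$$
\psi(\mathcal V)=\frac db\max_{1\le|S|\le b}\frac1{|S|}\sum_{j\ne j'\in S}\langle v_j,v_{j'}\rangle.
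$$

Take the $u_i$ of Section 4. Let the $v_j$ be the union of such systems $\mathcal V_1,\mathcal V_2,\dots$ in mutually orthogonal subspaces whose dimensions sum to $r$. This pair is balanced. The quantity $W(\pi)$ in (2) sums the inner products within groups of size $b$, and only pairs from the same system contribute. Hence

$$
g(p,r)\le\sum_t\psi(\mathcal V_t). \tag{A8}
$$

*Part (i).* Fix $S$ in Setup 1. The sum of $m$ vectors from one basis is $\sqrt m$ times a uniform unit vector $V$. Comparing even moments gives $Ee^{\langle a,V\rangle}\le e^{\|a\|^2/(2d)}$. Multiply this bound over the bases and integrate against a Gaussian vector $a$. It follows that $Y=d\|\sum_{j\in S}v_j\|^2/|S|$ satisfies

$$
Ee^{tY}\le(1-2t)^{-d/2}\quad\text{for }0\le t<1/2.
$$

The usual chi-square Chernoff bound [12] then gives $\Pr(Y\ge d+2\sqrt{dx}+2x)\le e^{-x}$. There are fewer than $(ed)^b$ nonempty sets of size at most $b$. Taking $x=b\log(ed)$, we find a realization with

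$$
\psi(\mathcal V)\le2\sqrt{d\log(ed)/b}+2\log(ed). \tag{A9}
$$

Part (i) follows from (A8) and (A9) with $d=r$.

*Part (ii).* In Setup 2, the vectors with a fixed $\lambda$ are the normalized additive characters of $\mathbb F_{q^2}\times\mathbb F_q$, multiplied by a fixed sign pattern. They therefore form an orthonormal basis.

The norm $N$ takes each nonzero value in $\mathbb F_q$ exactly $q+1$ times. Thus $\sum_w\chi(\mu N(w))=-q$ for $\mu\in\mathbb F_q\setminus\{0\}$. Completing the square gives

$$
\sum_w\chi\big(\mu N(w)+[a,w]\big)=-q\,\chi\big(N(a)/\mu\big).
$$

Consider two vectors whose indices differ by $(\lambda,a,t)$ with $\lambda\ne0$. Their inner product is

$$
-q^{-2}\Big\{\chi\big(N(a)/\lambda\big)+\sum_{z\ne0}\chi\big((N(a)/\lambda+t)z\big)\Big\}\le2q^{-2},
$$

because the sum over $z$ equals $q-1$ or $-1$. Hence $\psi(\mathcal V)\le2q$. With $r=q^3$, this proves the second assertion of (ii).

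For general $r$, use its base-$8$ expansion. It writes $r$ as a remainder $d_0<8b^3$ plus a sum of cubes $q^3$, where each $q\ge b\vee2$ is a power of two and occurs at most seven times. Use Setup 2 for the cubes, and Setup 1 for the remainder if it is nonzero. By (A8) and (A9),

$$
g(p,r)\le28r^{1/3}+Cb\sqrt{\log(2b)}.
$$

*Part (iii).* Take the two bases $\{e_j\}$ and $\{-e_j\}$. All inner products between distinct vectors are nonpositive, so $\psi(\mathcal V)=0$. ∎

## References

[1] Arora, S., Frieze, A. and Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92, 1–36.

[2] Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* 110, 1217–1228.

[3] Balla, I. (2023). Small codes. arXiv:2305.19047.

[4] Bollobás, B. and Scott, A. (2011). Intersections of graphs. *J. Graph Theory* 66, 261–282.

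[5] Bollobás, B. and Scott, A. (2014). Intersections of hypergraphs. arXiv:1408.6348.

[6] Calderbank, R. and Kantor, W. M. (1986). The geometry of two-weight codes. *Bull. London Math. Soc.* 18, 97–122.

[7] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

[8] Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 159–179.

[9] Even, M., Ganassali, L., Maier, J. and Massoulié, L. (2024). Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes–Wasserstein problem. arXiv:2405.14532.

[10] Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 752–772.

[11] Janzer, O., Tomon, I. and Yip, F. (2026). Tight bounds for positive discrepancy via eigenvalues. arXiv:2609.37961.

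[12] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

[13] Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7, 523–542.

[14] Meckes, E. (2011). Projections of probability distributions: a measure-theoretic Dvoretzky theorem. arXiv:1102.3438.

[15] Niu, X., Schramm, T. and Xu, J. (2026). High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

[16] Räty, E., Sudakov, B. and Tomon, I. (2023). Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

[17] Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[18] Shu, H. and Qu, Z. (2022). CDPA: common and distinctive pattern analysis between high-dimensional datasets. *Electron. J. Stat.* 16, 2475–2517.

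[19] Shu, H., Wang, X. and Zhu, H. (2020). D-CCA: a decomposition-based canonical correlation analysis for high-dimensional datasets. *J. Amer. Statist. Assoc.* 115, 292–306.

[20] Wang, H., Wu, Y., Xu, J. and Yolou, I. (2022). Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662.
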